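# Lower bounds for the automated choice of histogram granularity

Claude

*Autonomous unpublished manuscript*

## Abstract

G-Enum histograms select their intervals, and the granularity $G$ of the grid that carries the endpoints, by minimising a description length. In practice only powers of two are tried for $G$. We determine what this restriction costs and whether a better search exists, when the precision $E$ of the data is part of the input and is written in binary. Against any histogram with $K$ intervals on $n$ observations, a sufficiently fine power of two loses at most $K\log(1+n/K)+O(K+\log n)$ nats. We prove that it is NP-hard to lose less than $K\log(n/K)-8K$, even for distinct observations, with $n/K$ of the order of any large constant. Under the learning with errors assumption, the same bound holds when $n/K$ grows like any fixed power of $K$. Powers of two therefore achieve the best leading term available in polynomial time. Finally, if every $G\le E$ is allowed, the strong exponential time hypothesis rules out exact optimisation in time $E^{1-\delta}(n\log E)^{O(1)}$.

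## 1. Introduction

A histogram summarises a univariate sample by a few intervals and their counts. Irregular histograms adapt these intervals to the data, and the Minimum Description Length (MDL) principle can select them automatically. Many such methods draw their endpoints from a regular grid, which the user still has to choose.

The G-Enum method of Zelaya Mendizábal, Boullé and Rossi (2023) removes this last choice. The data are recorded on $E$ elementary bins, and the endpoints lie on a coarser grid of $G$ bins. A single description length selects the *granularity* $G$ together with the intervals. For fixed $G$, dynamic programming finds the optimum. The search over $G$ is confined to powers of two, a compromise that these authors adopt to limit the running time and do not analyse. Since the criterion depends on where the grid falls relative to the data, a cleverer search might be expected to find much shorter codes.

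We show that, in the worst case, it cannot. Errors are measured in nats, against a competing histogram with $K$ intervals and granularity at most $T$.

- Powers of two up to $4(n+1)T$ achieve an error of $K\log(1+n/K)+O(K+\log n)$, in $O(n\log^4(nT))$ real operations (Theorem 1).
- An error below $K\log(n/K)-8K$ is NP-hard to achieve, with $n/K$ of the order of any large constant (Theorem 2). This is our main result.
- Under the learning with errors assumption, the same lower bound holds for $n/K=\Theta(K^\gamma)$, for every $\gamma>0$ (Theorem 3).
- Under the strong exponential time hypothesis, trying each $G\le E$ is essentially the fastest way to find the optimum over all of them (Theorem 4).

The lower bounds use a precision $E$ that is superpolynomial in $n$. This is unavoidable, as exhaustive search is polynomial otherwise. They concern the value of the criterion on worst-case data, not statistical risk.

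Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 analyses the powers of two, Section 5 states the lower bounds, and Section 6 concludes. All proofs are in the appendices.

## 2. Related work

Dynamic programming for irregular histograms goes back to Kanazawa (1988). Kontkanen and Myllymäki (2007) apply it to an MDL criterion on a given grid. Rozenholc et al. (2010) and Simensen et al. (2025) first thin the grid greedily. Fast algorithms with guarantees exist for other objectives (Chan et al., 2014; Tatti, 2018). In all these works the candidate endpoints are not a parameter of the criterion. When the grid is selected, the candidate grids are scanned one at a time (Knuth, 2019; Nembé, 2026). Boullé (2023) extends G-Enum to outliers and heavy tails. We know of no earlier lower bound on the complexity of choosing the grid and the intervals jointly.

The closest hardness results concern simultaneous Diophantine approximation, where one seeks a denominator that nearly fits given rationals. Lagarias (1985) proved this problem NP-complete. Rössner and Seifert (1996) and Eisenbrand and Rothvoß (2009) proved it hard to approximate, and Eisenbrand and Hähnle (2012) transferred its hardness to a geometric problem. These results do not apply directly here. A histogram may leave observations outside their natural interval, and it may buy a finer grid at a logarithmic price. Moreover, $G$ has to divide $E$ in the original definition. A matching bound requires a constant *average* misalignment over a whole range of finer grids.

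Our reductions start from the theorem of Håstad (2001) on linear equations and from the learning with errors problem (Regev, 2009). Packing a vector into one integer, by digits or Chinese remainders, is a standard device. Regev (2004) and Cheon and Stehlé (2015) hide lattice problems in the period of one-dimensional data. The auxiliary Proposition 2 borrows two ideas from change-point detection: treating the level of a segment as a parameter (Hocking et al., 2017), and using convex hulls (Pishchagina et al., 2023).

## 3. Granulated histograms

### 3.1. The criterion

We rescale the domain to $[0,1]$. A data set at precision $E$ consists of $n\ge2$ observations among the centres $(j-\frac12)/E$, $1\le j\le E$. The first and last centres are occupied.

A histogram $\mathcal M$ of granularity $G$ partitions $]0,1]$ into $K$ intervals of the form $]x,x']$, with $x<x'$ multiples of $1/G$. The $G$ cells of this grid are the *$g$-bins*. If interval $k$ has length $w_k$ and contains $h_k$ observations, the G-Enum criterion is

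$$
\begin{aligned}
c(\mathcal M)={}&\log^*K+\log^*G+\log\binom{G+K-1}{K-1}+\log\binom{n+K-1}{K-1}\\
&+\log n!+n\log E+\sum_{k=1}^K\varphi(h_k,w_k),
\end{aligned}\tag{1}
$$

where $\varphi(h,w)=h\log w-\log h!$. We write $c^*(G)$ for its minimum at granularity $G$.

Logarithms are natural, and $\log^*$ is the universal code length of Rissanen (1983), in nats. For $x,r\ge1$ it satisfies

$$\log r\le\log^*(rx)-\log^*x\le4\log r.\tag{2}$$

Merging two adjacent empty intervals lowers (1), so an optimal histogram has $K\le2n+1$. We write $\|x\|$ for the distance from $x$ to the nearest integer.

### 3.2. Admissible granularities

Zelaya Mendizábal et al. require, for simplicity, that $G$ divide $E$. They also note that a $g$-bin may contain a fractional number of elementary bins, and (1) makes sense for every integer $G\ge1$. With their choice $E=2^{30}$, the divisors of $E$ are exactly the powers of two.

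Theorems 2 and 3 hold under both conventions. The good histogram will have a granularity dividing $E$, while the algorithm may use any integer granularity. Theorem 4 concerns the second convention only.

## 4. The cost of powers of two

We first show that any sufficiently fine grid can imitate a given histogram, whether or not it refines the original grid.

**Proposition 1.** *Let $\mathcal M$ have $K$ intervals and granularity $G$, and let $G'=rG$ be an integer, with $r\ge2$ real. Some histogram $\mathcal M'$ with $K$ intervals and granularity $G'$ satisfies*
$$c(\mathcal M')\le c(\mathcal M)+(K+3)\log r+\frac{2n}{r}.$$

An error of order $K$ is harmless at this scale, and it allows a fast search at each granularity. A *real operation* is an arithmetic operation, comparison, floor, logarithm or exponential.

**Proposition 2.** *Given $G$, one can find in $O(n\log^3(nG))$ real operations a histogram $\widehat{\mathcal M}$ of granularity $G$ such that $c(\widehat{\mathcal M})\le c(\mathcal M)+6K$ for every $\mathcal M$ of granularity $G$, where $K$ is the number of intervals of $\mathcal M$.*

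**Theorem 1.** *Given an integer $T\ge1$, apply Proposition 2 to each power of two up to $4(n+1)T$ and keep the best result $\widehat{\mathcal M}$. This takes $O(n\log^4(nT))$ real operations. For every histogram $\mathcal M$ with $K$ intervals and any granularity $G\le T$,*
$$c(\widehat{\mathcal M})\le c(\mathcal M)+(K+3)\log\Big(4+\frac{4n}{K}\Big)+7K.$$

**Note 1.** The same bound is achieved in polynomial time in the bit model. It suffices to replace Proposition 2 by the usual cubic dynamic programme, with logarithms evaluated to accuracy $1/\mathrm{poly}(n)$.

The leading term is the true cost of the restriction, without any complexity assumption.

**Proposition 3.** *Let $m\ge2$, $h\ge8$, $n=mh$ and $K=2m-1$. There are $n$ distinct observations, at some precision $E$, and a histogram $\mathcal M$ with $K$ intervals and granularity dividing $E$, such that for every $i\ge0$*
$$c^*(2^i)\ge c(\mathcal M)+K\log(n/K)-3K.$$

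## 5. Lower bounds

### 5.1. Approximate optimisation

**Definition 1.** An instance of GAP consists of $n$ distinct observations at precision $E$ and integers $T$, $K$, $\tau$, all written in binary. Every power of two up to $4(n+1)T$ divides $E$. The task is to distinguish two cases.

- *Yes*: some histogram with $K$ intervals, whose granularity is at most $T$ and divides $E$, has $c(\mathcal M)\le\tau$.
- *No*: every histogram, of any granularity, has $c(\mathcal M)\ge\tau+K\log(n/K)-8K$.

On these instances the algorithm of Theorem 1 uses only divisors of $E$. The upper and lower bounds therefore apply to the same problem under either convention.

**Theorem 2.** *For every fixed integer $h\ge6000$, GAP is NP-hard on instances with $h/2<n/K\le h$.*

Histograms usually have far fewer intervals than observations. To cover this regime we use the following standard assumption (Regev, 2009).

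**Assumption LWE.** Let $p=p(d)$ be any polynomially bounded sequence of primes. Let $z$ and $\alpha_1,\dots,\alpha_{d^2}$ be independent and uniform in $\mathbb Z_p^d$. Let the $e_t$ be independent centred Gaussian variables of variance $d$, rounded to integers. No randomised polynomial-time algorithm distinguishes the pairs $(\alpha_t,\langle\alpha_t,z\rangle+e_t \bmod p)$ from independent uniform pairs with advantage bounded away from zero.

**Theorem 3.** *Under Assumption LWE, for every $\gamma>0$, no randomised polynomial-time algorithm solves GAP on instances with $n/K=\Theta(K^\gamma)$.*

**Corollary 1.** *Fix $0<\delta\le1$ and $C\ge0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm, given the data, $E$ and $T$, returns a histogram $\widehat{\mathcal M}$ with*
$$c(\widehat{\mathcal M})\le c(\mathcal M)+(1-\delta)K\log(1+n/K)+C(K+\log n)+o(n)$$
*for every $\mathcal M$ with $K$ intervals whose granularity is at most $T$ and divides $E$. Under Assumption LWE, the guarantee without the term $o(n)$ is impossible even if it is required only when $n/K=\Theta(K^\gamma)$.*

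For $K\le2n+1$ the error in Theorem 1 is $O(n)$. Hence, unless $\mathrm P=\mathrm{NP}$, the best polynomial-time error in terms of $n$ alone is $\Theta(n)$.

### 5.2. Exact optimisation

The strong exponential time hypothesis (SETH; Impagliazzo and Paturi, 2001) states that for every $\delta>0$ there is a $k$ such that $k$-SAT on $d$ variables cannot be solved in time $O(2^{(1-\delta)d})$.

**Theorem 4.** *Under SETH, for every $\delta>0$, no algorithm computes $\min_{1\le G\le E}c^*(G)$ within an additive error of $1$ in time $E^{1-\delta}(n\log E)^{O(1)}$, even for distinct observations.*

Exhaustive search takes time $E(n\log E)^{O(1)}$, so the exponent is optimal.

### 5.3. Illustration of the construction

All our examples are *combs*: $m$ well-separated clusters, or teeth, each with $h$ observations spread over a width $1/Q$. A good histogram gives each tooth its own interval, so $K=2m-1$.

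Informally, at granularity $uQ$ each endpoint costs an extra $\log u$, and each tooth that is misaligned with the grid costs about $h/u$. If a constant fraction of the teeth are misaligned for every $u\le h$, the best compromise has $u$ of order $h$ and loses about $K\log h$. We position the teeth so that a granularity aligning almost all of them is an almost satisfying assignment of a linear system.

## 6. Conclusion

The restriction of G-Enum to powers of two costs $K\log(n/K)$ nats in the worst case, up to lower-order terms. Under standard assumptions, no polynomial-time search improves the leading constant. We have proved NP-hardness for bounded $n/K$ only; for polynomially growing $n/K$ we rely on Assumption LWE. Our results leave open how much other granularities can gain on samples from a fixed density.

## Appendix A. Proofs of the upper bounds

### A.1. Proof of inequality (2)

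Up to an additive constant, $\log^*x=\Lambda(x)\log2$. Here $\Lambda=0$ on $[0,1]$, and $\Lambda(x)=\log_2x+\Lambda(\log_2x)$ for $x\ge1$. The function $\Lambda$ is continuous and piecewise smooth, and for $x>1$
$$\Lambda'(x)=\frac{1+\Lambda'(\log_2x)}{x\log2}.$$
We have $0\le\Lambda'\le3$ on $]0,2[$. This extends to larger $x$ by induction, because $4/(2\log2)<3$. The derivative of $\log^*$ thus lies between $1/x$ and $4/x$. ∎

### A.2. Proof of Proposition 1

Let $\theta_k=(h_k+1)/w_k$. Round each interior endpoint to the grid of step $1/G'$, in the direction that enlarges the adjacent interval with the larger $\theta_k$. Each endpoint moves by less than $1/G'\le1/(2G)$, so the endpoints keep their strict order. An observation that changes interval moves to a neighbour whose $\theta_k$ is at least as large. The new counts therefore satisfy $\sum_k(h'_k-h_k)\log\theta_k\ge0$.

For all integers $h,h'\ge0$ we have $h'!\ge h!\,(h+1)^{h'-h}$. Hence
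$$\sum_k\varphi(h'_k,w_k)\le\sum_k\varphi(h_k,w_k)-\sum_k(h'_k-h_k)\log\theta_k\le\sum_k\varphi(h_k,w_k).$$
The new lengths satisfy $w'_k\le w_k(1+2/r)$, so replacing $w_k$ by $w'_k$ adds at most $2n/r$. The first binomial coefficient in (1) is multiplied by $\prod_{j<K}(G'+j)/(G+j)\le r^{K-1}$. By (2), $\log^*G$ increases by at most $4\log r$. ∎

### A.3. Proof of Proposition 2

*Candidate endpoints.* Call $0$, $1$ and the ends of the occupied $g$-bins *nodes*. We argue as in Proposition 8 of Zelaya Mendizábal et al. An endpoint that is not a node can slide in either direction until it meets a node or another endpoint, and no count changes. The cost is concave in its position, so one of the two extremes is no worse. Deleting an interval of length zero lowers the cost. We may thus assume that all endpoints of $\mathcal M$ are nodes, and then $K\le2n+1$.

Let $x_0<x_1<\cdots$ be the nodes, and $H_i$ the number of observations up to $x_i$. At most two nodes share a value of $H_i$.

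*Linearising the penalty.* The terms of (1) that depend on $K$ alone sum to
$$\pi(K)=\log^*K+\sum_{j<K}b_j,\qquad b_j=\log\big((1+G/j)(1+n/j)\big).$$
For a power of two $\kappa\le2n+1$, put
$$\pi_\kappa(K)=\log^*1+2K+\sum_{j<\kappa}b_j+(K-\kappa)b_\kappa.$$
Since $b_j$ decreases, (2) gives $\pi\le\pi_\kappa$. For $\kappa\le j<2\kappa$ we have $b_\kappa-b_j\le2\log2$. So $\pi_\kappa(K)\le\pi(K)+3K$ when $\kappa\le K<2\kappa$.

*Approximating $\varphi$.* Let $\lambda=1+\log(nG)$, and let $\Theta_l$ be the set of multiples of $2^{-l/2}$ in $[0,\lambda]$. For $2^l<h<2^{l+2}$ define
$$\varphi_l(h,w)=\min_{\theta\in\Theta_l}(we^\theta-h\theta)-\frac l2\log2.$$
The minimum over all real $\theta$ is $h+h\log(w/h)$, attained at $\log(h/w)\in[0,\lambda-1]$. Moving $\theta$ from there by $\xi$, with $|\xi|\le1$, adds $h(e^\xi-1-\xi)\le h\xi^2$. The restriction to $\Theta_l$ thus adds at most $1$. Since $0\le\log h!-(h\log h-h+\frac12\log h)\le1$, we get $\varphi\le\varphi_l\le\varphi+3$.

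*The recursion.* For each $\kappa$, compute a shortest path through the nodes. An interval costs $b_\kappa+2$, plus $\varphi$ if its count is at most $1$, or plus $\varphi_l$ at a level $l$ specified below. The resulting surrogate criterion is never below (1). For the right $\kappa$ it exceeds $c(\mathcal M)$ by at most $6K$ at $\mathcal M$. The best of these paths is therefore as required.

Let $F_j$ be the shortest distance to node $j$. The $O(n)$ intervals with count at most $1$ are handled directly. At level $l$, group the nodes into blocks by the value of $\lfloor H_i/2^l\rfloor$, and pair the blocks whose values differ by $2$ or $3$. An interval joining paired blocks has $2^l<h<2^{l+2}$. Every interval with $h\ge2$ joins paired blocks at the largest level where the values differ by at least $2$.

Process the nodes from left to right. When $F$ is known on a block $I$, compute
$$g(\theta)=\min_{i\in I}(F_i-x_ie^\theta+H_i\theta)\qquad(\theta\in\Theta_l).$$
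Then, for each node $j$ of the two later blocks paired with $I$, update $F_j$ using
$$\min_{\theta\in\Theta_l}\big(g(\theta)+x_je^\theta-H_j\theta\big)-\frac l2\log2+b_\kappa+2.$$
Each step evaluates the lower envelope of $s$ planes in $\mathbb R^3$ at $s$ points, with $s=O(2^l+2^{l/2}\lambda)$. This takes $O(s\log s)$ operations, by half-space intersection and planar point location (Preparata and Muller, 1979; Kirkpatrick, 1983). Level $l\le\log_2n$ has $O(n/2^l)$ blocks. The total is $O(n\lambda^2)$ for each of the $O(\log n)$ values of $\kappa$. ∎

### A.4. Proof of Theorem 1

Some power of two $G'=rG$ has $2+2n/K\le r<4+4n/K$. Then $G'\le4(n+1)T$ and $2n/r\le K$. Apply Propositions 1 and 2. ∎

## Appendix B. Combs

### B.1. Definition and alignment

**Definition 2.** Let $m\ge2$, $h\ge8$, $n=mh$, $\eta=n^{-2}$ and $K_0=2m-1$. Take integers $Q\ge n^{6h}$ and $E\ge n^2Q$, and positions $0=a_0<\dots<a_{m-1}=1-1/Q$ at least $1/(2m)$ apart. *Tooth* $i$ of the *comb* consists of $h$ observations $a_i+\xi_{ij}/Q$, $0\le j<h$, with
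$$\Big|\xi_{ij}-\frac j{h-1}\Big|\le2\eta,\qquad\eta\le\xi_{ij}\le1-\eta.$$
The two extreme observations of the comb are $1/(2E)$ and $1-1/(2E)$, and are exempt from the second condition.

Centres of elementary bins meeting these conditions exist, and are easily computed, because $Q/E\le\eta$. In units of $1/Q$, a tooth spans at least $1-4\eta$. Any two observations are at least $1/(h-1)-4\eta\ge1/h$ apart in these units.

For a granularity $G$, write $u=G/Q$. Let $N_i$ be the smallest number of consecutive $g$-bins that cover tooth $i$, and let $W_i=N_i/u$. Define
$$\Phi(G)=\log^*G-\log^*Q+(K_0-1)\log u+h\sum_i\log W_i,$$
$$\mu(G)=\frac1m\sum_i\max(\|u\|,\|Ga_i\|).$$

**Lemma 1.**

*(a) We have $u(1-4\eta)\le N_i\le u+2$ and $\max(\|u\|,\|Ga_i\|)\le N_i-u+8\eta u$.*

*(b) Let $1\le u\le1+\eta/4$. Then $N_i\le2$. Moreover $N_i=1$ for the two end teeth, and for every tooth with $\|Ga_i\|\le\eta/2$. Finally, $\Phi(G)\le h\log2\cdot\#\{i:N_i=2\}$.*

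*Proof.* Measure positions in units of $1/G$.

(a) The first claim follows from the span of a tooth. Let $]k,k+N_i]$ be the cover. The numbers $Ga_i-k$ and $k+N_i-Ga_i-u$ are both at least $-2\eta u$, and their sum is $N_i-u$. So both $|Ga_i-k|$ and $|N_i-u|$ are at most $N_i-u+8\eta u$.

(b) Every tooth spans at most $u(1-\eta)<1$, so $N_i\le2$. For the same reason the end teeth lie in $]0,1]$ and $]G-1,G]$. If an interior tooth has $|Ga_i-k|\le\eta/2$, it lies between $k+\eta/2$ and $k+\eta/2+u(1-\eta)\le k+1$. By (2), $\Phi(G)\le(K_0+3-n)\log u+h\sum_i\log N_i$, and $n\ge K_0+3$. ∎

### B.2. The code length of a comb

Put $P(K)=\log^*K+\log\binom{n+K-1}{K-1}-\log(K-1)!$ and
$$c_{\rm ref}=\log n!+n\log(E/Q)+\log^*Q+(K_0-1)\log Q+P(K_0)-m\log h!.$$

**Lemma 2.**

*(a) If $\frac12\le u\le h$, then $c^*(G)\ge c_{\rm ref}+\Phi(G)$, and some histogram with $K_0$ intervals costs at most $c_{\rm ref}+\Phi(G)+1$.*

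*(b) In the same range, $\Phi(G)\ge K_0\log(h\mu(G)/6)$.*

*(c) For every other $G$, $c^*(G)\ge c_{\rm ref}+K_0\log(h/6)$.*

*Proof.* For an observation $x$, let $W(x)$ be $Q$ times the length of its interval. Then (1) reads
$$
\begin{aligned}
c(\mathcal M)-c_{\rm ref}={}&\log^*G-\log^*Q+(K-1)\log u+(K-K_0)\log Q+P(K)-P(K_0)\\
&+\sum_x\log W(x)+m\log h!-\sum_k\log h_k!+\Delta,
\end{aligned}\tag{3}
$$
where $\Delta=\sum_{j<K}\log(1+j/G)\in[0,K^2/G]$.

*Upper bound in (a).* The covers of the teeth are separated from each other. Since $G\le E$, the first starts at $0$ and the last ends at $1$. The covers and the gaps between them form $K_0$ intervals, for which (3) equals $\Phi(G)+\Delta\le\Phi(G)+1$.

*A general lower bound.* Let $\mathcal M$ be optimal at granularity $G$, so that $K\le2n+1$. Call an interval *short* if its length is below $1/n$, and *long* otherwise. Different teeth are more than $2/n$ apart. So a short interval meets at most one tooth, and two adjacent short intervals cannot meet different teeth.

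Let $s_i$ be the number of short intervals that contain an observation of tooth $i$. Let $\ell_i$ be the number of its observations that lie in long intervals, and $\ell=\sum_i\ell_i$. The short intervals of different teeth are separated by further intervals, so $K\ge\sum_i(s_i+\mathbb 1_{s_i>0})-1$. Therefore
$$X:=K-K_0+\ell\ \ge\ \sum_i(s_i+\mathbb 1_{s_i>0}+\ell_i-2).$$
Call a tooth *clean* if it lies in a single short interval. The summand is $0$ for a clean tooth, and at least $\max(1,\ell_i/2)$ for any other. Hence at most $X$ teeth are not clean, and
$$\ell\le2X,\qquad|K-K_0|\le X,\qquad X\le3n.$$

We now bound the terms of (3). For $K\le2n+1$, (2) gives $|P(K+1)-P(K)|\le3\log n$. Also $\sum_k\log h_k!\le m\log h!+\ell\log n$, and $W(x)\ge Q/n$ in long intervals. Thus
$$c(\mathcal M)-c_{\rm ref}\ge\log^*G-\log^*Q+(K-1)\log u+X(\log Q-7\log n)+\Sigma,\tag{4}$$
where $\Sigma$ is the sum of $\log W(x)$ over the observations in short intervals. Note that $W(x)\ge1/u$ always.

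*Lower bound in (a).* A clean tooth contributes at least $h\log W_i$ to $\Sigma$. Any other contributes at least $-h\log h\ge h\log W_i-2h\log n$, because $W_i\le5$. Also $(K-K_0)\log u\ge-X\log n$. So (4) is at least
$$\Phi(G)+X\big(\log Q-(8+2h)\log n\big)\ge\Phi(G).$$

*Case $u>h$ of (c).* By (2), the terms of (4) before $X$ sum to at least $K\log u$. Observations of clean teeth have $W(x)\ge1-4\eta$. The others have $W(x)\ge1/h$, except for those alone in their interval, of which there are at most $K$. So
$$\Sigma\ge-1-Xh\log h-K\log(u/h).$$
Then (4) is at least $K_0\log h-1+X(\log Q-(8+h)\log n)\ge K_0\log(h/6)$.

*Case $u<\frac12$ of (c).* Put $v=\log(1/u)\in[\log2,\log Q]$. Then $\Sigma\ge(n-\ell)v$ and $\log^*G-\log^*Q\ge-4v$. So (4) is at least
$$(n-K_0-3)v+X(\log Q-v-7\log n).$$
This expression is affine in $v$, and $n-K_0-3\ge n/2$. At $v=\log2$ it is at least $n/3$. At $v=\log Q$ it is at least $24n\log n-21n\log n\ge n/3$. Finally, $n/3\ge K_0h/6\ge K_0\log(h/6)$.

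*Proof of (b).* Put $y_i=W_i-1+8\eta\in[0,5]$. Then
$$\log W_i\ge\log(1+y_i)-9\eta\ge y_i/3-9\eta.$$
Lemma 1(a) gives $\sum_iy_i\ge m\mu/u$, and (2) gives $\log^*G-\log^*Q\ge\log u-3\log2$. Hence
$$\Phi(G)\ge K_0\Big(\log u+\frac{h\mu}{6u}\Big)-3\ge K_0\Big(1+\log\frac{h\mu}6\Big)-3,$$
using $y\ge1+\log y$. Since $K_0\ge3$, the claim follows. ∎

### B.3. Proof of Proposition 3

Take $Q=3\cdot2^b\ge n^{6h}$ and $E=n^2Q$. Let $a_i=\lfloor iQ/(m-1)\rfloor/Q$ for $i<m-1$. At $G=Q$ every $N_i$ equals $1$, so a histogram with $K_0$ intervals costs at most $c_{\rm ref}+1$.

If $G$ is a power of two with $u\ge\frac12$, then $\|u\|=\frac13$, so $\mu(G)\ge\frac13$. By Lemma 2, every power of two costs at least $c_{\rm ref}+K_0\log(h/18)$. As $n/K_0\le2h/3$, the difference is at least $K_0\log(n/(12K_0))-1\ge K_0\log(n/K_0)-3K_0$. ∎

## Appendix C. Proofs of the lower bounds

### C.1. Encoding linear forms in a comb

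**Lemma 3.** *Let $h\ge8$, $p\ge2$, $d\ge1$ and $J\ge40$ be integers. Let $f_1,\dots,f_J$ be linear forms in $y=(y_0,\dots,y_d)$, each with integer coefficients whose absolute values sum to at most the integer $S\ge1$. Put $m=2J+2$, $n=mh$, $K=2m-1$ and $\eta=n^{-2}$. In time polynomial in $h,p,d,J$ and $\log S$, one can build an instance of GAP with these $n$ and $K$ such that:*

*(i) it is a Yes instance if some $z\in\{0,\dots,p-1\}^d$ has $\|f_t((1,z)/p)\|\le\eta/4$ for all but at most $J/h$ values of $t$;*

*(ii) it is a No instance if $\frac1J\sum_t\|f_t(y)\|\ge\frac1{130}$ for every real $y$ with $\frac12\le py_0\le h$.*

*Proof.* Set
$$L=2J+1,\qquad B=12pSLn^2,\qquad R=B^{2d+2},\qquad Q=R^{pd+6h},\qquad T=2Q,$$
$$E=2^bQ\prod_{j=1}^d(R+B^j)^{p-1},$$
where $2^b$ is the least power of two above $n^2Q$. Every power of two up to $4(n+1)T$ divides $E$, and all these numbers have polynomially many digits.

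Define $A=(A_0,\dots,A_d)$ by $A_0=1/p$ and $A_j=R/(pB^j)$ for $j\ge1$. The comb has positions $a_0=0$, $a_L=1-1/Q$ and
$$a_t=\frac tL,\qquad a_{L-t}=1-\frac tL+\frac{f_t(A)}Q\qquad(1\le t\le J).$$
Since $|f_t(A)|/Q\le SR/Q\le1/(12L)$, the positions are at least $1/(2m)$ apart. Choose an integer $\tau$ in $[c_{\rm ref}+J\log2+1,\ c_{\rm ref}+J]$. This interval has length above $11$, so a rough evaluation of $c_{\rm ref}$ suffices.

(i) Take $G=uQ$ with
$$u=\prod_{j=1}^d(1+B^j/R)^{z_j}.$$
Then $G$ is an integer, a divisor of $E$ and a multiple of $L$. Let $\sigma=\sum_{j\ge1}z_jB^j/R\le B^{-d-1}$. We have $1+\sigma\le u\le e^\sigma\le1+\sigma+\sigma^2$. In particular $0\le u-1\le2/B\le\eta/4$, and $G\le T$.

For $j\ge1$,
$$uA_j=A_j+\sum_{l=1}^d\frac{z_lB^{l-j}}p+(u-1-\sigma)A_j.$$
Here $A_j$ and the terms with $l>j$ are integers. The terms with $l<j$ sum to at most $2/B$, and the last term is at most $1/B$. So $\|uA_j-z_j/p\|\le3/B$. This also holds for $j=0$, with $z_0=1$. Consequently
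$$\|f_t(uA)-f_t((1,z)/p)\|\le3S/B\le\eta/4.$$

Now $Ga_t$ is an integer, and $Ga_{L-t}\equiv f_t(uA)$ modulo $1$. By Lemma 1(b), at most $J/h$ teeth have $N_i=2$, and $\Phi(G)\le J\log2$. Lemma 2(a) gives a histogram with $K$ intervals and cost at most $\tau$.

(ii) Let $G$ be any integer with $\frac12\le u\le h$, and put $y=uA$. Then $py_0=u$ and
$$Ga_t+Ga_{L-t}=G+f_t(y).$$
Hence $\|Ga_t\|+\|Ga_{L-t}\|\ge\|f_t(y)\|$. As $m\le2.05J$, we get $\mu(G)/6\ge J/(780m)\ge1/1600$. By the three parts of Lemma 2, every granularity satisfies
$$c^*(G)\ge c_{\rm ref}+K\log(h/1600).$$
Finally $c_{\rm ref}\ge\tau-K/4$, $h\ge n/K$ and $\frac14+\log1600<8$. ∎

### C.2. Proof of Theorem 2

We use the following theorem of Håstad (2001, Section 5). Fix a prime $p$ and $\delta>0$. Given linear equations over $\mathbb Z_p$, each in three variables, it is NP-hard to distinguish systems in which some assignment satisfies a fraction at least $1-\delta$ from systems in which none satisfies more than $1/p+\delta$.

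Fix a prime $p>h$ and take $\delta=1/h$, so that $1/p+\delta<\frac12$. Write an equation as $\alpha_1z_i+\alpha_2z_j+\alpha_3z_k=\beta$, with coefficients in $\{0,\dots,p-1\}$. Associate with it the five *basic forms*
$$g(y)=\alpha_1y_i+\alpha_2y_j+\alpha_3y_k-\beta y_0,\qquad py_i,\qquad py_j,\qquad py_k,\qquad py_0.$$
Apply Lemma 3, with $S=20p^2$, to the list of all multiples $sf$, where $1\le s\le5p$ and $f$ runs over the basic forms of every equation. The resulting instance has $h/2<n/K\le h$.

If $z$ satisfies an equation, all $25p$ forms of that equation are integers at $(1,z)/p$. So a system of the first kind meets condition (i).

Consider a system of the second kind, and a real $y$ with $\frac12\le py_0\le h$. Let $z_j$ be the integer nearest to $py_j$, rounding halves up. Then $1\le z_0\le h<p$. The assignment $z_jz_0^{-1}\bmod p$ violates at least half of the equations.

For a violated equation, some basic form $f$ has $\|f(y)\|\ge1/(5p)$. Otherwise the four relevant coordinates would satisfy $|y_j-z_j/p|<1/(5p^2)$. This would give
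$$\|g(z_0,\dots,z_d)/p\|<\frac1{5p}+\frac{4p}{5p^2}=\frac1p,$$
so $p$ would divide $g(z_0,\dots,z_d)$, and the equation would be satisfied.

If $\|\theta\|\ge1/(5p)$, then
$$\Big|\sum_{s=1}^{5p}\cos2\pi s\theta\Big|\le\frac1{2\|\theta\|}\le\frac{5p}2.$$
Since $1-\cos2\pi x\le2\pi\|x\|$, the average of $\|s\theta\|$ over $s$ is at least $1/(4\pi)$. The average of $\|f_t(y)\|$ over the whole list is therefore at least $\frac12\cdot\frac15\cdot\frac1{4\pi}>\frac1{130}$. This is condition (ii). ∎

### C.3. Proof of Theorem 3

Let $d$ be large. Put $J=d^2$, $m=2J+2$, $h=\lceil m^\gamma\rceil$ and $n=mh$, and let $p$ be the least prime above $4dn^2$. Given pairs $(\alpha_t,\beta_t)$ with entries in $\{0,\dots,p-1\}$, apply Lemma 3 to
$$f_t(y)=\sum_{j=1}^d\alpha_{tj}y_j-\beta_ty_0,\qquad S=(d+1)p.$$
The construction takes polynomial time, and $n/K=\Theta(K^\gamma)$.

Suppose that $\beta_t\equiv\langle\alpha_t,z\rangle+e_t$. With probability tending to one, all $|e_t|\le d$. Then $\|f_t((1,z)/p)\|\le d/p\le\eta/4$ for every $t$, so (i) holds.

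Suppose instead that the pairs are uniform. Fix $y$ with $\frac12\le py_0\le h$, and note that $h\le p/2$. Averaging over $\beta_t$ gives
$$\big|\mathbb E\,e^{2\pi if_t(y)}\big|\le\frac1{p\sin(\pi y_0)}\le\frac1{p\sin(\pi/(2p))}\le\frac23.$$
Hence $\mathbb E\|f_t(y)\|\ge1/(6\pi)>1/20$. By Hoeffding's inequality, the average over $t$ is at least $1/40$, except with probability $e^{-\Omega(d^2)}$.

The coordinates $y_1,\dots,y_d$ matter only modulo $1$. A net of mesh $1/(100S)$ for the relevant $y$ thus has $e^{O(d\log d)}$ points. Moving to the nearest point of the net changes each $\|f_t(y)\|$ by at most $1/100$. As $\frac1{40}-\frac1{100}>\frac1{130}$, a union bound shows that (ii) holds with probability tending to one. An algorithm for GAP would therefore distinguish the two distributions. ∎

### C.4. Proof of Corollary 1

Fix $h\ge6000$ with $\delta\log(h/2)\ge C+10$. On the instances of Theorem 2 we have $n\le hK$, so $C\log n+o(n)=o(K)$. For large instances, the promised error is then at most $K\log(n/K)-9K$. On a Yes instance, the output would cost at least $K$ less than the threshold of the No case. Evaluating its cost would decide GAP.

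On the instances of Theorem 3, $n/K\to\infty$ and $\log n=o(K)$. The same argument applies without the term $o(n)$. ∎

### C.5. Proof of Theorem 4

Fix $k$. Take a $k$-CNF formula with $d$ variables, $d$ large, and $\nu\ge1$ distinct non-empty clauses.

*Tests.* Split the variables into blocks of size at most $b=\lceil2\log_2d\rceil$, using $\lceil d/b\rceil$ blocks. Give each block its own prime in $]2^b,2^{b+1}]$, and encode the assignments of the block by distinct residues modulo that prime. The product $\Pi$ of these primes is $2^{d+o(d)}$.

A *test* $t$ consists of a clause and an assignment, satisfying it, of the blocks that it meets. Let $q_t$ be the product of the primes of these blocks, so that $5\le q_t\le q:=2^{(b+1)k}$. Let $\rho_t\in[0,q_t[$ be the residue that encodes the assignment. An integer $z$ *passes* the test if $z\equiv\rho_t\pmod{q_t}$.

The number $J$ of tests is polynomial in $d$. An integer passes at most one test per clause. So the formula is satisfiable if and only if some integer passes $\nu$ tests, and this depends only on the integer modulo $\Pi$.

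*The comb.* Take $h=8$, $L=100qJ$, $m=L+1$, $Q=L\Pi n^{48}$ and $E=n^2Q$. Then $n$ is polynomial in $d$, and $E=2^{d+o(d)}$. Let $a_L=1-1/Q$, let $a_i=i/L$ for $i=0$ and for $J<i<L$, and let
$$a_t=\frac tL+\frac1{Lq_t}-\frac{\rho_t}{q_tQ}\qquad(1\le t\le J).$$
These positions are at least $4/(5L)-1/Q\ge1/(2m)$ apart. If $G=Lz$, then
$$Ga_t\equiv\frac{z-\rho_t}{q_t}+(1-u)\frac{\rho_t}{q_t}\pmod1.\tag{5}$$
Put $\Phi_0=8(J-\nu)\log2$, and note that $\Phi_0+5\le6J$.

*Satisfiable formulas.* Choose $z\in[Q/L,\,Q/L+\Pi[$ passing $\nu$ tests, and let $G=Lz\le E$. Then $1\le u\le1+n^{-48}$. By (5) and Lemma 1(b), at most $J-\nu$ teeth have $N_i=2$. Hence $c^*(G)\le c_{\rm ref}+\Phi_0+1$.

*The converse.* Suppose that $c^*(G)\le c_{\rm ref}+\Phi_0+4$ for some $G$. Since $K_0\log(8/6)>6J$, Lemma 2 gives $\frac12\le u\le8$ and $\Phi(G)\le\Phi_0+4$.

If $u\ge\frac32$, then $\Phi(G)\ge K_0\log\frac32-1>6J$. If $1+5\eta\le u\le\frac32$, then every $N_i\ge2$ by Lemma 1(a), and $\Phi(G)\ge n\log\frac43>6J$. So $u<1+5\eta$, and (2) gives
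$$\Phi_0+4\ge\Phi(G)\ge\frac n2\max(1-u,0)-1+8\sum_i\log N_i.$$
As $8\log2>5$, at most $J-\nu$ teeth have $N_i\ge2$. Also $1-u\le12J/n$.

Put $\zeta=13J/n\le1/(60q)$. Then $|1-u|\le\zeta$. By Lemma 1(a), every tooth with $N_i=1$ has $\|Ga_i\|\le\zeta$.

At least $L-2J$ indices $i\in\{0,\dots,L-1\}$ thus have $\cos(2\pi Gi/L)\ge\frac12$. So
$$\sum_{i=0}^{L-1}\cos(2\pi Gi/L)\ge\frac{L-2J}2-2J>0,$$
which forces $G=Lz$ for an integer $z$. At least $\nu$ tests have $N_t=1$. For each of them, (5) gives $\|(z-\rho_t)/q_t\|\le2\zeta<1/q_t$, so $z$ passes the test. The formula is therefore satisfiable.

*Conclusion.* The optimum is at most $c_{\rm ref}+\Phi_0+1$ for a satisfiable formula, and above $c_{\rm ref}+\Phi_0+4$ otherwise. An estimate within $1$ decides which case holds. An algorithm as in the theorem would solve $k$-SAT in time $2^{(1-\delta)d+o(d)}$ for every $k$, contradicting SETH. ∎
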